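# A Linear-Time Approximation Scheme for Sensor Selection under Bounded Uncertainty, Tight under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of choosing $k$ sensors, each of which confines a target to a convex polygon, so that the intersection of the chosen polygons has minimum area. Isler and Bajcsy gave a 2-approximation algorithm for this problem. Quantitative Helly theorems imply a $(1+\varepsilon)$-approximation in time $N^{O(1/\sqrt\varepsilon)}$, where $N$ is the total number of edges. We give a deterministic $(1+\varepsilon)$-approximation that uses $O(N)+2^{O(1/\sqrt\varepsilon)}$ operations for every $k\ge4$. Smaller budgets can be solved exactly by enumeration. We prove that the problem is NP-hard, and that under the Gap Exponential Time Hypothesis (Gap-ETH) the exponent $1/\sqrt\varepsilon$ is optimal up to a constant factor. Both lower bounds hold even for cameras, provided that their angular errors may differ. In the second part of the paper we allow arbitrary nonnegative additive costs, at a polynomial overhead. We also show that in every fixed dimension $d\ge2$ the optimal exponent under Gap-ETH is $\Theta(\varepsilon^{-(d-1)/2})$.

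## Note to Practitioners

When only some of the sensors in a network can be queried, one wants a subset that is nearly as good as the best affordable one. We show that, for any fixed tolerance and a budget of at least four sensors in the plane, such a subset can be found in time proportional to the size of the input. We assume that the measurement regions are convex and known at selection time. The algorithm relies on a large precomputed table whose size we have not optimized, so its value is mainly theoretical. Our lower bounds indicate that exponential growth with the required accuracy cannot be avoided.

**Index Terms:** Sensor selection, localization, approximation schemes, computational geometry.

## I. Introduction

This paper is about choosing the sensors with which to localize a target. In the bounded uncertainty model, a measurement is a convex region known to contain the target. Several measurements confine the target to their intersection, whose area is the error of the estimate. Since every query consumes energy and bandwidth, one fixes a budget $k$ and asks for the $k$ sensors with the least error. This is the sensor selection problem, $k$-SSP.

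Isler and Bajcsy [1] formulated $k$-SSP and gave a polynomial-time 2-approximation. Their proof shows that six sensors come within a factor 2 of all the sensors together. Isler and Magdon-Ismail [2] reduced six to four and obtained constant factors in higher dimensions. These statements are quantitative Helly theorems, a subject begun by Bárány, Katchalski and Pach [3]; see [4], [5] for improvements in the dependence on the dimension. De Loera, La Haye, Rolnick and Soberón [6, Theorem 3.1] proved that in fixed dimension $d$, some $O(\varepsilon^{-(d-1)/2})$ members of a finite family of convex sets determine the volume of its intersection within a factor $1+\varepsilon$. Enumerating the subsets of this size gives a $(1+\varepsilon)$-approximation for $k$-SSP in time $N^{O(\varepsilon^{-(d-1)/2})}$, where $N$ is the number of half-spaces in the input. This is the best previous guarantee that we know. The subset size in [6] has the optimal order in $\varepsilon$, so a better Helly bound cannot remove $\varepsilon$ from the exponent of $N$.

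In the present work we obtain, for $k\ge2d$, the running time
$$O(N)+2^{O(\varepsilon^{-(d-1)/2})},$$
and we show that the dependence on $\varepsilon$ is optimal under Gap-ETH. In the plane, it follows that the factor 2 of [1] can be replaced by $1+c/\log^2N$ for any constant $c>0$. Under Gap-ETH, no polynomial-time algorithm achieves $1+o(1/\log^2N)$.

The algorithm gives every set of sensors a discrete *signature*. In suitable coordinates, the signature approximately determines the intersection. The signature of a union is exactly the coordinatewise maximum of the signatures, so rounding errors do not accumulate. There are few signatures, and selection becomes a shortest path problem among them. Two ingredients are borrowed. Probing a convex set from a $\sqrt\varepsilon$-net on a surrounding surface goes back to Dudley [7] and Bronshtein and Ivanov [8], and we use the nearest-neighbor version developed for $\varepsilon$-kernels by Chan [9] and Yu et al. [10]. Our count of signatures is a discrete form of Bronshtein's entropy bound for convex functions [11].

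Kisfaludi-Bak, Naranjo and Odak [12] recently studied a different problem: finding a smallest convex polytope that meets every member of a given family. They obtain an approximation scheme with exponent $O(\varepsilon^{-(d-1)/2}\log(1/\varepsilon))$ and a nearly matching conditional lower bound.

Section II presents the algorithm. Section III proves the lower bounds for cameras in the plane. Section IV treats general costs and the lower bound in higher dimensions.

**Notation**

The dimension $d\ge2$ is fixed, and implied constants may depend on it. We take $0<\varepsilon\le1$. The closed unit ball about the origin is $B$, and $|\cdot|$ is the Euclidean norm. For a finite set $X\subset\mathbb R^d$ we write
$$h_X(u)=\max_{p\in X\cup\{0\}}\langle p,u\rangle,\qquad X^\circ=\{z:h_X(z)\le1\}.$$
Thus $X^\circ\subseteq\rho B$ if and only if $h_X(u)\ge1/\rho$ for all unit vectors $u$.

## II. The Sensor Selection Problem

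### A. Utility model

We are given sensors $S=\{s_1,\dots,s_n\}$ and a target location $x\in\mathbb R^d$. The measurement $\mu_i$ of $s_i$ is a possibly unbounded convex polyhedron containing $x$, given as a nonempty list of closed half-spaces. The lists have total length $N$. For $T\subseteq S$, let $\mu(T)=\bigcap_{s_i\in T}\mu_i$. The error of $T$ is $\operatorname{vol}\mu(T)\in[0,\infty]$, and $k$-SSP asks to minimize it subject to $|T|\le k$. For $d=2$ this is the problem of [1].

**Definition 1:** A *$(1+\varepsilon)$-approximate solution* is a set of sensors that respects the budget and whose error is at most $1+\varepsilon$ times that of every set respecting the budget.

Running times count arithmetic operations, comparisons, roundings to an integer and table lookups. On rational input, all numbers involved have polynomial length, so the bit complexity is at most $2^{O(\varepsilon^{-(d-1)/2})}$ times a polynomial in the input length. The lower bounds refer to rational input and bit complexity.

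### B. Choosing coordinates

We use two known results.

**Property 1 ([3]):** If a finite family of convex sets in $\mathbb R^d$ has an intersection of finite volume $V$, then some subfamily of at most $2d$ sets has an intersection of volume at most $v_dV$, where $v_d=d^{2d^2}$.

**Property 2 ([13]):** A linear program with $N$ constraints and a fixed number of variables can be solved deterministically in $O(N)$ time.

Invertible affine maps preserve ratios of volumes, so we are free to change coordinates. The next lemma does this by a standard simplex construction (compare [14]). Put $\rho_0=d\,2^{d+2}$.

**Lemma 2:** Let $C$ be the intersection of $N$ given half-spaces containing $x$. In $O(N)$ time we can do one of the following:

(a) find at most $2d$ of the half-spaces whose intersection has volume zero;

(b) determine that $\operatorname{vol}C=\infty$;

(c) find an invertible affine map $A$ with $B\subseteq A(C)\subseteq\rho_0B$.

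**Proof:** The volume is positive exactly when all the inequalities can be satisfied strictly. One linear program in $d+1$ variables decides this.

Suppose that the volume is zero. While more than $2d$ half-spaces remain, split them into $2d+1$ groups of nearly equal size. By Property 1, some group can be deleted with the volume remaining zero, and $2d+1$ linear programs find such a group. The list shrinks geometrically, so we reach (a) in $O(N)$ time.

Suppose that the volume is positive, and put $w_0=x$. For $j=1,\dots,d$, take a nonconstant affine function $\ell_j$ vanishing at $w_0,\dots,w_{j-1}$. Use two linear programs to find a point $w_j$ maximizing $|\ell_j|$ on $C$. If either program is unbounded, we are in case (b). Otherwise the maximum is positive, and we scale $\ell_j$ so that $\ell_j(w_j)=1$.

Choose coordinates in which $w_0=0$ and $w_j$ is the $j$th unit vector. Then $\ell_j(z)=z_j+\sum_{i>j}\ell_j(w_i)z_i$, with $|\ell_j(w_i)|\le1$. Every $z\in C$ therefore satisfies $|z_j|\le1+\sum_{i>j}|z_i|$ for all $j$, and hence $|z|<2^d$. Also, $C$ contains the simplex spanned by the $w_j$. This simplex contains the ball of radius $1/(2d)$ about $(1,\dots,1)/(2d)$. The map $z\mapsto2dz-(1,\dots,1)$ gives (c). ∎

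### C. Signatures

Fix a positive integer $M$. Define a fine grid $G$ and a coarse set of probes $Y$ by
$$G=B\cap M^{-2}\mathbb Z^d,\qquad Y=\partial[-2,2]^d\cap M^{-1}\mathbb Z^d.$$
For $X\subseteq G$, put
$$F_X(y)=M^2\max_{p\in X\cup\{0\}}\bigl(2\langle y,p\rangle-|p|^2\bigr).$$
The *signature* of $X$ is the integer vector $\sigma_X=(\lfloor F_X(y)\rfloor)_{y\in Y}$. Rounding down commutes with taking maxima, so
$$\sigma_{X\cup X'}=\sigma_X\vee\sigma_{X'},\tag{1}$$
where $\vee$ is the coordinatewise maximum.

**Lemma 3:** If $\sigma_X=\sigma_{X'}$, then $|h_X(u)-h_{X'}(u)|\le d/M^2$ for every unit vector $u$.

**Proof:** Let $p\in X\cup\{0\}$ attain $h_X(u)$. The ray from $p$ in direction $u$ meets the boundary of the cube at a point $p+tu$ with $t\ge1$. Rounding this point within a facet gives a probe $y=p+tu+e$ with $|e|^2\le(d-1)/(4M^2)$.

The signatures agree at $y$, so some $q\in X'\cup\{0\}$ satisfies
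$$2\langle y,q\rangle-|q|^2\ge2\langle y,p\rangle-|p|^2-M^{-2}.$$
With $w=q-p$, this reads
$$2t\langle u,w\rangle+2\langle e,w\rangle-|w|^2\ge-M^{-2}.$$
Since $2\langle e,w\rangle-|w|^2\le|e|^2$, we get $2t\langle u,w\rangle\ge-2d/M^2$. Hence $h_{X'}(u)\ge\langle u,q\rangle\ge h_X(u)-d/M^2$. The other inequality follows by symmetry. ∎

**Lemma 4:** The set $\Sigma=\{\sigma_X:X\subseteq G\}$ has size $2^{O(M^{d-1})}$.

**Proof:** The set $Y$ is covered by $2d(4M+1)^{d-2}$ axis-parallel rows, each consisting of points $y_0,\dots,y_{4M}$ at spacing $1/M$. It suffices to show that the signatures have only $2^{O(M)}$ restrictions to one row.

The function $F_X$ is convex and $2M^2$-Lipschitz, and $0\le F_X\le4\sqrt d\,M^2$ on $Y$. Put $a_j=\lfloor F_X(y_j)\rfloor$ and $D_j=a_{j+1}-a_j$. The Lipschitz bound gives $|D_j|\le2M$. Convexity gives
$$D_{j+1}-D_j>F_X(y_{j+2})-2F_X(y_{j+1})+F_X(y_j)-2\ge-2,$$
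so the integer $D_{j+1}-D_j$ is at least $-1$. Thus $(D_j+j)_{0\le j<4M}$ is a nondecreasing sequence of integers in $[-2M,6M-1]$. There are $\binom{12M-1}{4M}<2^{12M}$ such sequences. The sequence and $a_0$ determine the row, and $a_0$ has $O(M^2)$ possible values. ∎

### D. A $(1+\varepsilon)$-approximation for $k$-SSP

We first solve the problem when suitable coordinates are given. For use in Section IV, we allow costs $c_i\ge0$ and a budget $K\ge0$. A set $T$ is *feasible* if $\sum_{s_i\in T}c_i\le K$.

**Lemma 5:** Fix a constant $\rho\ge1$, and suppose that every measurement contains $B$. There is an algorithm with running time $O(N)+2^{O(\varepsilon^{-(d-1)/2})}$ that returns either nothing, or a feasible set $T$ and a number $V\ge\operatorname{vol}\mu(T)$. If some feasible $T^*$ has $\mu(T^*)\subseteq\rho B$, then it returns a pair with $V\le(1+\varepsilon)\operatorname{vol}\mu(T^*)$.

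**Proof:** Set
$$M=\bigl\lceil4d\sqrt{\rho/\varepsilon}\,\bigr\rceil,\qquad\delta=2d/M^2,\qquad\lambda=1-2\rho\delta.$$
Then $\lambda\ge1-\varepsilon/(4d)\ge1/2$ and $\lambda^{-2d}\le(1-\varepsilon/2)^{-1}\le1+\varepsilon$.

A half-space containing $B$ has the form $\{z:\langle p,z\rangle\le1\}$ with $p\in B$. So $\mu_i=X_i^\circ$ for a finite set $X_i\subseteq B$, and $\mu(T)=X(T)^\circ$, where $X(T)=\bigcup_{s_i\in T}X_i$. Round each coordinate of each point toward zero to a multiple of $M^{-2}$. This moves the point into $G$, by a distance of at most $d/M^2$. Let $\sigma(T)$ be the signature of the rounded $X(T)$, and let $\sigma_i=\sigma(\{s_i\})$. By (1), $\sigma(T)=\bigvee_{s_i\in T}\sigma_i$, with $\sigma(\emptyset)=0$.

The algorithm has four steps.

1. Generate $\Sigma$ by breadth-first search from $0$, using the transitions $\sigma\mapsto\sigma\vee\sigma_{\{p\}}$ for $p\in G$. Number the signatures and tabulate the transitions. For each $\sigma$, store a set $W_\sigma\subseteq G$ with signature $\sigma$.
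2. Compute every $\sigma_i$, using one table lookup per half-space. For each signature that occurs, retain one cheapest sensor.
3. Form the directed graph on $\Sigma$ with an arc $\sigma\to\sigma\vee\sigma_i$ of length $c_i$ for each $\sigma$ and each retained $s_i$. Compute shortest paths from $0$.
4. Among the signatures $\sigma$ at distance at most $K$ with $W_\sigma^\circ\subseteq2\rho B$, choose one minimizing $\operatorname{vol}W_\sigma^\circ$. Return the set $T$ of sensors on a shortest path to it, and $V=\lambda^{-d}\operatorname{vol}W_\sigma^\circ$. If there is no such signature, return nothing.

The sensors on a path to $\sigma$ form a set with signature $\sigma$, whose cost is at most the length of the path. Conversely, take any set with signature $\sigma$ and replace its members by retained sensors with the same signatures. This gives a walk to $\sigma$ whose length is at most the cost of the set. Hence the signatures at distance at most $K$ are exactly those of feasible sets, and the output is feasible.

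By Lemma 3 and the bound on the rounding error, every set $T$ satisfies
$$|h_{X(T)}(u)-h_{W_{\sigma(T)}}(u)|\le\delta\qquad(|u|=1).\tag{2}$$
Moreover, if $X^\circ\subseteq2\rho B$ and $|h_X-h_{X'}|\le\delta$ on the unit sphere, then $h_{X'}\ge h_X-\delta\ge\lambda h_X$ there, and so
$$(X')^\circ\subseteq\lambda^{-1}X^\circ.\tag{3}$$

For the returned set, (2) and (3) give $\mu(T)\subseteq\lambda^{-1}W_\sigma^\circ$. Thus $\operatorname{vol}\mu(T)\le V$. For $T^*$ they give
$$W_{\sigma(T^*)}^\circ\subseteq\lambda^{-1}\mu(T^*)\subseteq2\rho B.$$
So $\sigma(T^*)$ is a candidate in Step 4, and $V\le\lambda^{-2d}\operatorname{vol}\mu(T^*)\le(1+\varepsilon)\operatorname{vol}\mu(T^*)$.

Step 2 takes $O(N+|\Sigma|)$ time. Each $W_\sigma^\circ$ is defined by at most $|G|=O(M^{2d})$ inequalities. In fixed dimension, its boundedness, vertices and volume can therefore be determined in $M^{O(1)}$ time. So Steps 1, 3 and 4 take $(M|\Sigma|)^{O(1)}$ time, which is $2^{O(\varepsilon^{-(d-1)/2})}$ by Lemma 4. ∎

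When $k\ge2d$, the intersection of all the measurements supplies the coordinates.

**Theorem 6:** For fixed $d\ge2$ and every $k\ge2d$, a $(1+\varepsilon)$-approximate solution of $k$-SSP can be computed deterministically in time
$$O(N)+2^{O(\varepsilon^{-(d-1)/2})}.$$
The implied constants depend only on $d$.

**Proof:** Apply Lemma 2 to $C=\mu(S)$. In case (a), the sensors owning the half-spaces found have error zero, and there are at most $2d\le k$ of them. In case (b), every selection has infinite error.

In case (c), change coordinates so that $B\subseteq C\subseteq\rho_0B$. Every measurement now contains $B$. Let $T^*$ be optimal. Since $k\ge2d$, Property 1 gives $\operatorname{vol}\mu(T^*)\le v_d\rho_0^d\kappa_d$, where $\kappa_j$ is the volume of the $j$-dimensional unit ball. If $z\in\mu(T^*)$ is nonzero, then $\mu(T^*)$ contains the cone with apex $z$ and base $B\cap z^\perp$. This cone has volume $|z|\kappa_{d-1}/d$. Therefore $\mu(T^*)\subseteq\rho B$ for the constant $\rho=\lceil dv_d\rho_0^d\kappa_d/\kappa_{d-1}\rceil$. Apply Lemma 5 with unit costs and $K=k$. ∎

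For $k<2d$, enumeration solves the problem exactly in polynomial time. Taking $\varepsilon=\min\{1,c/\log^2N\}$ for the other budgets gives the following.

**Corollary 7:** For every constant $c>0$, planar $k$-SSP has a polynomial-time $(1+c/\log^2N)$-approximation algorithm.

## III. Matching Lower Bounds for Cameras

As in [1], a *camera* measures the bearing of a target in the plane up to an error $\pm\alpha$. Its measurement is a cone of aperture $2\alpha<\pi$ whose apex is the camera and whose axis passes through the target. We allow $\alpha$ to depend on the camera.

For a 3-CNF formula $\varphi$, let $\operatorname{unsat}(\varphi)$ be the least number of clauses falsified by a truth assignment. We use Gap-ETH [15], [16] in the following form.

**Gap-ETH:** There are constants $c_0,\gamma>0$ such that no algorithm with running time $O(2^{c_0m})$ distinguishes, among 3-CNF formulas with $m$ clauses, the satisfiable ones from those with $\operatorname{unsat}(\varphi)\ge\gamma m$.

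### A. Parity systems

**Definition 8:** A *parity system* is a multigraph with a sign $b_e\in\{\pm1\}$ on each edge. An assignment $a$ of values $\pm1$ to the vertices *violates* $e=vw$ if $a(v)a(w)\ne b_e$. We write $\operatorname{viol}(a)$ for the number of violated edges and $\operatorname{opt}$ for its minimum. The system is *admissible* if it is loopless, connected and 4-regular, and has an even number of negative edges.

The next reduction uses standard gadgets, including the expander replacement of Papadimitriou and Yannakakis [17]. We include it because we need its size to be linear.

**Property 3 (see [18]):** There is a constant $D$ such that, for every $r$, one can construct in time polynomial in $r$ a loopless multigraph on $r$ vertices with maximum degree at most $D$, in which every set $U$ of at most $r/2$ vertices has at least $|U|$ outgoing edges.

**Lemma 9:** From a 3-CNF formula $\varphi$ with $m\ge1$ clauses, one can construct in polynomial time an admissible system with $L$ edges, where $12m\le L=O(m)$ and
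$$\operatorname{opt}=4m+4\operatorname{unsat}(\varphi).$$

**Proof:** Take a vertex for each variable occurring in $\varphi$, and one more vertex $f$. Negating all values changes no violation, so we may regard the value of $f$ as "false". For each clause $\ell_1\vee\ell_2\vee\ell_3$, with literals repeated if necessary, add a vertex $w$ and two triangles, on $(\ell_1,\ell_2,w)$ and on $(\neg w,\ell_3,f)$. Sign each edge so that it requires its two literals to differ. A triangle has three violated edges if its literals all agree, and one otherwise. With the best value of $w$, a true clause contributes 2 and a false clause contributes 4. This system is connected, has $6m$ edges, and has optimum $2m+2\operatorname{unsat}(\varphi)$.

Call a connected loopless multigraph with positive edges and $r$ distinct terminals a *cloud* if every assignment violates at least as many of its edges as there are terminals with the minority value. Replace a vertex of degree $r$ by a cloud, attaching one edge end to each terminal. The optimum does not change. Indeed, constant assignments to the cloud reproduce the old system, and resetting the cloud to the majority value of its terminals never increases the number of violations.

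The graph in Property 3 is a cloud in which every vertex is a terminal. Replacing every vertex by such a cloud removes all loops and reduces the degrees to at most $D+1$.

The $r\times r$ grid, with its first row as terminals, is also a cloud. If no row is constant, at least $r$ edges are violated. If some row is constant, every terminal with the opposite value has a violated edge in its column. Replace every vertex again, this time by a grid. The result is connected and loopless, and has $O(m)$ edges. Its degrees are at most 4, and some degree is less than 4.

Finally, take two copies, and join the two copies of each vertex $v$ by $4-\deg v$ positive edges. This system is admissible. Its optimum is twice the previous one, as is seen by using the same optimal assignment on both copies. ∎

### B. From parity systems to cameras

We lay an Euler circuit around a circle. The circuit visits each vertex twice, and the two visits become the two sides of a camera's cone.

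**Lemma 10:** From an admissible system with $L\ge12$ edges, one can construct in polynomial time an instance of $k$-SSP with $L$ cameras, $k=L/2$, and rational coefficients of $O(\log L)$ bits. From any $(1+\varepsilon)$-approximate solution one can compute in polynomial time an assignment $a$ with
$$\operatorname{viol}(a)\le\operatorname{opt}+\tfrac15+5\varepsilon L^3.$$

**Proof:** *Construction.* Let $v_0,v_1,\dots,v_L=v_0$ be an Euler circuit, and let $b_j$ be the sign of its edge from $v_j$ to $v_{j+1}$. Put $\tau_0=1$ and $\tau_{j+1}=\tau_jb_j$. The number of negative edges is even, so $\tau_L=\tau_0$, and we may read indices modulo $L$. For an assignment $a$, put $o_j=\tau_ja(v_j)$. The $j$th edge is violated exactly when $o_j\ne o_{j+1}$.

Let $\Delta=2\pi/L\le\pi/6$ and $\xi=\Delta^3/(4000L)<\Delta/100$. For each $j$ and each $t\in\{\pm1\}$, choose a unit vector $u_{j,t}$ whose angle is within $\xi$ of $j\Delta+t\Delta/10$. We say that it lies in *slot* $j$. The rational parametrization of the circle provides more than $2L$ candidates with $O(\log L)$ bits in each of these arcs. So we can choose the vectors to be rational, with no two opposite.

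Put $H_{j,t}=\{z:\langle u_{j,t},z\rangle\le1\}$, and place the target at the origin. If $v$ is visited at positions $j$ and $j'$, give camera $(v,t)$ the measurement
$$H_{j,\tau_jt}\cap H_{j',\tau_{j'}t}\qquad(t=\pm1).$$
This cone is circumscribed about the unit disk, so its axis passes through the target. There are $k=L/2$ vertices and $L$ cameras. An assignment $a$ selects the cameras $(v,a(v))$. Let $A(a)$ be the area of their intersection.

The normals of any selection divide the circle into angular gaps $g$. If all gaps are less than $\pi$, the area is $\sum_g\tan(g/2)$. Otherwise it is infinite. Splitting a gap $2p+2q<\pi$ into gaps $2p$ and $2q$ lowers the area by
$$\tan(p+q)-\tan p-\tan q=\tan p\,\tan q\,\tan(p+q).\tag{4}$$
Below we use that $\tan z\le1.1z$ and that $\tan$ is 2-Lipschitz on $[0,0.61\Delta]\subset[0,1/3]$.

*Every selection can be replaced by an assignment.* Take a selection of finite area, and pad it to exactly $k$ cameras. Suppose that $r$ vertices have no selected camera. Then $r$ vertices have two.

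First add one camera for each vertex that has none. This inserts $2r$ normals into empty slots. Normals in different slots are at least $0.78\Delta$ apart. By (4), each insertion lowers the area by at least $0.39^2\cdot0.78\,\Delta^3>\Delta^3/10$.

Now delete one camera from each vertex that has two. This deletes $2r$ normals and keeps every slot occupied. Each deletion merges a gap of at most $0.22\Delta$ with a neighboring gap, and the merged gap is at most $1.22\Delta$. By (4), it raises the area by at most $1.1^3\cdot0.11\cdot0.61^2\Delta^3<\Delta^3/10$. We have reached an assignment without increasing the area.

*The area of an assignment counts its violations.* Ignore for the moment the perturbations of size $\xi$. The gap between slots $j$ and $j+1$ is then $\Delta+(o_{j+1}-o_j)\Delta/10$. It equals $\Delta$ at a satisfied edge, and $1.2\Delta$ or $0.8\Delta$ at a violated edge. The last two values occur equally often, because the sequence $(o_j)$ is cyclic. So the area is $L\tan(\Delta/2)+\beta\operatorname{viol}(a)$, where
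$$\beta=\tfrac12\bigl(\tan(0.6\Delta)+\tan(0.4\Delta)\bigr)-\tan(0.5\Delta).$$
Every term of the power series of $\tan$ is convex on the positive axis and thus contributes nonnegatively to $\beta$. The cubic term alone gives $\beta\ge\Delta^3/200$.

The perturbations change each half-gap by at most $\xi$, and hence the area by at most $2L\xi\le\beta/10$. Therefore
$$\bigl|A(a)-L\tan(\Delta/2)-\beta\operatorname{viol}(a)\bigr|\le\beta/10.\tag{5}$$
Also, $A(a)\le L\tan(0.61\Delta)<5$ for every assignment.

Let $a$ be obtained from a $(1+\varepsilon)$-approximate solution, and let $a^*$ be an optimal assignment. Then $A(a)\le(1+\varepsilon)A(a^*)\le A(a^*)+5\varepsilon$. By (5),
$$\operatorname{viol}(a)-\operatorname{opt}\le\frac15+\frac{5\varepsilon}{\beta}\le\frac15+\frac{1000\,\varepsilon L^3}{(2\pi)^3}\le\frac15+5\varepsilon L^3.\qquad∎$$

**Theorem 11:** The following hold for planar $k$-SSP restricted to cameras, whose angular errors may differ.

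(i) Finding a $(1+1/(10n^3))$-approximate solution is NP-hard. In particular, there is no fully polynomial approximation scheme unless P = NP.

(ii) Under Gap-ETH, there is a constant $c>0$ such that no algorithm finds $(1+\varepsilon)$-approximate solutions, for all $\varepsilon$, in time $2^{c/\sqrt\varepsilon}$ times a polynomial in the input length.

(iii) Under Gap-ETH, no polynomial-time algorithm has approximation factor $1+o(1/\log^2N)$.

**Proof:** Apply Lemmas 9 and 10 to a formula $\varphi$ with $m$ clauses.

(i) Here $n=L$. For $\varepsilon=1/(10L^3)$, the additive error in Lemma 10 is less than 1. We obtain $\operatorname{opt}$, and hence $\operatorname{unsat}(\varphi)$.

(ii) We may assume that $\gamma$ is rational and $m\ge1/\gamma$. Take $\varepsilon_m=\gamma m/(5L^3)=\Theta(m^{-2})$. If $\varphi$ is satisfiable, the assignment obtained has at most $4m+\frac15+\gamma m$ violations. If $\operatorname{unsat}(\varphi)\ge\gamma m$, every assignment has at least $4m+4\gamma m$ violations. So we distinguish the two cases in time $2^{O(cm)}m^{O(1)}$. For small $c$ this contradicts Gap-ETH.

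(iii) Suppose that such an algorithm exists, with running time bounded by a polynomial of degree $b\ge1$. Add copies of an existing camera until $N=\Theta(2^{c_0m/(2b)})$. The achievable intersections do not change. The relative error is now $o(m^{-2})$, which is below $\varepsilon_m$ for large $m$. As in (ii), we distinguish the two cases, this time in $2^{c_0m/2}m^{O(1)}$ steps. This contradicts Gap-ETH. ∎

## IV. Extensions

### A. Sensors with different costs

The general formulation in [1] bounds the cost of the selected set. With unequal costs, the best affordable intersection can be much larger than $\mu(S)$, so we try several coordinate systems.

**Theorem 12:** For fixed $d\ge2$, additive costs $c_i\ge0$ and any budget $K\ge0$, a $(1+\varepsilon)$-approximate solution can be computed deterministically in time
$$O(n^{2d})\cdot\bigl(N+2^{O(\varepsilon^{-(d-1)/2})}\bigr).$$

**Proof:** Put $r=1/(2dv_d\rho_0^{d-1})$. Fix a finite set $Z\subset\rho_0B$ of rational points such that every point of $\rho_0B$ is within distance $r$ of $Z$.

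For each feasible set $U$ of at most $2d$ sensors, apply Lemma 2 to $\mu(U)$. If the volume is zero, output $U$ and stop. If it is infinite, skip $U$. Otherwise change coordinates so that $B\subseteq\mu(U)\subseteq\rho_0B$. For each $z\in Z$, keep only the sensors whose measurements contain $z+rB$, map this ball to $B$, and apply Lemma 5 with $\rho=2\rho_0/r$. Convert all returned values $V$ to the original unit of volume, and output a set with the least value. If nothing is returned, output the empty set.

Let $T^*$ be optimal. We may assume that its error is finite. Property 1 gives $U\subseteq T^*$ with $|U|\le2d$ and $\operatorname{vol}\mu(U)\le v_d\operatorname{vol}\mu(T^*)$. This set is feasible, which settles the case of error zero.

Otherwise, in the coordinates chosen for $U$, the body $\mu(T^*)$ lies in $\rho_0B$ and has volume at least $\kappa_d/v_d$. Its surface area is at most $d\kappa_d\rho_0^{d-1}$. The volume of a convex body is at most its inradius times its surface area, so $\mu(T^*)$ contains a ball of radius $2r$. Hence some $z\in Z$ satisfies
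$$z+rB\subseteq\mu(T^*)\subseteq z+2\rho_0B.$$
The call for $(U,z)$ keeps all of $T^*$ and returns $V\le(1+\varepsilon)\operatorname{vol}\mu(T^*)$. Every returned value is an upper bound on the error of its own set, so the output is $(1+\varepsilon)$-approximate. There are $O(n^{2d})$ calls in all. ∎

### B. The lower bound in higher dimensions

We cut disjoint caps of equal volume from a polytope. A similar device, with shallow pyramids attached to the graph of a separable convex function, is used in [12].

**Theorem 13:** Fix $d\ge2$ and assume Gap-ETH. There is a constant $c>0$ such that no algorithm finds $(1+\varepsilon)$-approximate solutions of $k$-SSP in $\mathbb R^d$, for all $\varepsilon$, in time $2^{c\varepsilon^{-(d-1)/2}}$ times a polynomial in the input length. This holds even if all measurements but one are defined by eight half-spaces.

**Proof:** Take the system of Lemma 9. Create four *elements* for each vertex. For each edge, create one element for each of the two pairs of endpoint values that violate it. There are $4L$ elements.

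Let the pair $(v,t)$ *cover* the four elements of $v$, and the four edge elements in which $v$ has value $-t$. The pairs $(v,a(v))$ of an assignment leave exactly $\operatorname{viol}(a)$ elements uncovered. In any other selection of $L/2$ pairs, some vertex $v$ has two pairs and some vertex $w$ has none. Exchanging a pair of $v$ for a pair of $w$ uncovers at most four elements and covers at least four new ones. So every selection of at most $L/2$ pairs can be turned into an assignment that covers at least as many elements.

Let $R=\lceil(4L)^{1/(d-1)}\rceil$, and identify the elements with distinct points $g\in\{1,\dots,R\}^{d-1}$. Let $\psi$ be the piecewise linear interpolation of $t^2$ at the integers, and put $\Phi(y)=\sum_{i=1}^{d-1}\psi(y_i)$. The polytope
$$P=\{(y,z):y\in[0,R+1]^{d-1},\ \Phi(y)\le z\le d(R+1)^2\}$$
has $O(L)$ facets and volume at most $V_0=d(R+1)^{d+1}$. For each element $g$, define the half-space
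$$H_g=\{(y,z):z\ge2\langle g,y\rangle-|g|^2+\tfrac12\}.$$
We have
$$\Phi(y)-2\langle g,y\rangle+|g|^2=\Phi(y-g)\ge\|y-g\|_1,$$
with equality when $\|y-g\|_1\le1$. Thus the cap $P\setminus H_g$ lies over the set $\|y-g\|_1<\frac12$, where it has height $\frac12-\|y-g\|_1$. The caps are pairwise disjoint, miss the top facet of $P$, and all have volume $\omega=1/(2\cdot d!)$.

Place the target on the top facet. One sensor has measurement $P$. Sensor $(v,t)$ has the intersection of the eight half-spaces $H_g$ whose elements it covers. Set $k=L/2+1$. A selection without $P$ has infinite error. A selection with $P$ has error $\operatorname{vol}P$ minus $\omega$ times the number of covered elements. Hence a $(1+\varepsilon)$-approximate solution yields an assignment with
$$\operatorname{viol}(a)\le\operatorname{opt}+\varepsilon V_0/\omega.$$
Take $\varepsilon=\gamma m\omega/V_0=\Theta(m^{-2/(d-1)})$. The additive error is then $\gamma m$, and $\varepsilon^{-(d-1)/2}=\Theta(m)$. We conclude as in Theorem 11(ii). ∎

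## V. Concluding Remarks

We showed that in fixed dimension $d$, and for $k\ge2d$, a nearly optimal set of $k$ sensors can be found in linear time plus a term depending only on $\varepsilon$. Arbitrary nonnegative additive costs can be handled at a polynomial overhead. Under Gap-ETH, the exponent $\varepsilon^{-(d-1)/2}$ is optimal up to a constant factor, and the least relative error achievable in polynomial time in the plane is of order $1/\log^2N$.

Two questions remain. Our hard planar instances use cameras with different angular errors, and we do not know the complexity of the problem when all cameras have the same error. We also do not know how far the factor $n^{2d}$ in Theorem 12 can be reduced.
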